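# A Utilization Test for Quantitatively Nonblocking Supervisory Control with Single-State Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a polylogarithmic factor, which step bounds a quantitatively nonblocking supervisor can enforce. The plant is fully observed and may have uncontrollable events. Each of its $M\ge2$ tasks is a single marker state with its own bound, and the specification forbids states or transitions. We define the *load* of the bounds, which is essentially the largest product, over all sets of tasks, of a mean changeover time and a total required frequency. We prove that enforceable bounds have load at most $1$, and that bounds of load at most $c/\log^4M$ are enforceable, for an absolute constant $c>0$. A loss of order $\log M$ is unavoidable for this test. Deciding enforceability up to a factor $\sigma$ in the bounds is shown to be coNP-complete for $\sigma$ ranging from a constant times $\log^4M$ to $M^{1-\varepsilon}$, whereas the exact problem is PSPACE-hard. Finally, we construct a deterministic supervisor that spends polynomial time per event and meets any enforceable bounds up to a factor $O(\sqrt M\log^2M)$.

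## 1 Introduction

A nonblocking supervisor of a discrete-event system keeps task completion possible, but does not say when it will happen [2]. Zhang, Wang, Wang and Cai [1] therefore introduced *quantitative nonblockingness*: task $i$ must be completed within $N_i$ steps, from every reachable state and along every trajectory. They proved that a maximally permissive supervisor exists whenever any supervisor does. Their algorithm works on an automaton whose size grows with $N_1N_2\cdots N_M$. A timed version appears in [3].

This leaves open which bounds can be met at all. A vehicle may be able to serve each of its stations on time and yet be unable to serve all of them. The product construction detects such overload, but at a cost exponential in the number of tasks, and without identifying its cause. Real-time scheduling answers the corresponding question by a utilization test. Here, however, a task has no fixed execution time, and uncontrollable events may even decide which task is completed next.

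We show that a utilization test exists nevertheless, when every task is a single marker state and the specification forbids states or transitions. One version of [1] calls the single-state case *heterogeneously* quantitative nonblockingness. For a set $I$ of at least two tasks, let $\mu(I)$ be the least mean number of steps per change of task within $I$ that a supervisor can guarantee. Apart from a term for the initial state, the test is

$$\mu(I)\sum_{u\in I}\frac1{N_u+1}\le1\qquad\text{for all } I .$$

This condition is necessary. Our main result is that it is also sufficient once the bounds are multiplied by $O(\log^4M)$ (Theorem 1). The factor depends neither on the plant nor on the bounds. Thus every substantial overload is explained by a single set of tasks.

There are two computational results. Substantial overload has a short certificate, and the approximate solvability problem is coNP-complete (Theorem 2). Also, a polynomial-time supervisor meets all enforceable bounds up to a factor $O(\sqrt M\log^2M)$ (Theorem 3), although deciding enforceability to this accuracy is coNP-hard. To our knowledge, no polynomial-time guarantee better than the factor $O(M)$ of a fixed cyclic order was known in the presence of uncontrollable events. We do not obtain the polylogarithmic factor in polynomial time, and our supervisors are not maximally permissive.

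Three lines of earlier work are close to ours. First, without uncontrollable events the problem is one of periodic scheduling. On a complete transition graph it is pinwheel scheduling [4], and our test becomes the density condition. There, density at most $5/6$ suffices [5] and the exact problem is PSPACE-complete [6]. On general graphs, logarithmic guarantees are obtained by contracting cheap cycles [7] and, for symmetric travel times, by grouping deadlines into powers of two [8]. We use the latter device. Contraction is not available to us, because a supervisor may be unable to force any particular short cycle.

Second, games with several targets have been studied in verification. Visiting all of a family of target sets is PSPACE-complete, and polynomial for singletons when time is ignored [10], [11]. Coverage in bounded time is PSPACE-complete for general target sets, and untimed coverage of re-initializable games is coNP-complete [9]. Our hardness proof adapts the edge gadget of [9]. Bounded liveness for one target set is treated in [12]. These works do not estimate the time needed for many targets.

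Third, our proof borrows two ideas. Repeated halving of the horizon comes from the recursive greedy algorithm of Chekuri and Pál [13]; see [14] for recent work on coverage in stochastic, rather than adversarial, systems. Lemma 2 is suggested by the scale-sensitive dimensions of learning theory [15]: the utilization test bounds such a dimension for the value functions of the plant.

Section 2 gives preliminaries and an example, and Section 3 defines the load and the problem. Section 4 proves the utilization test, Section 5 gives the computational results, and Section 6 concludes.

## 2 Preliminaries and Motivating Example

### 2.1 Quantitatively Nonblocking Supervisory Control

The plant is a finite deterministic generator $\mathbf G=(Q,\Sigma,\delta,q_0,Q_m)$ with $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}$. A supervisory control $V$ assigns to each string a set of enabled events containing $\Sigma_{uc}$. The closed-loop language is $L(V/\mathbf G)$.

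Throughout, each marker state is a separate *task*. We write
$$T=Q_m,\qquad M=|T|\ge2,\qquad \ell=\log_2M\ge1 .$$
Task $u$ has a positive integer bound $N_u$. Put $P_u=N_u+1$ and $P_{\min}=\min_uP_u$.

A specification that forbids states or transitions is absorbed by replacing $\mathbf G$ with the subautomaton recognizing the supremal controllable sublanguage. If a task disappears in this step, no bounds can be met. We therefore carry no separate specification.

Following [1], $V$ is *quantitatively nonblocking* wrt. $N=(N_u)$ if, for all $s\in L(V/\mathbf G)$ and $u\in T$:

1. some closed-loop continuation of $s$ reaches $u$;
2. every closed-loop continuation of $s$ that reaches $u$ for the first time has length at most $N_u$.

If $s$ itself leads to $u$, the only continuation considered is the empty one. We call $N$ *feasible* if such a $V$ exists. This is the case exactly when the control problem of [1] has a solution.

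**Lemma 1.** *$V$ is quantitatively nonblocking wrt. $N$ if and only if the closed loop has no deadlock and, on each of its infinite runs, any $P_u$ consecutive states include $u$, for all $u\in T$.*

*Proof.* Since $M\ge2$, a deadlock violates condition 1. If $P_u$ consecutive states avoid $u$, extend the run by condition 1 to its next visit to $u$. This violates condition 2 at the first of these states. Conversely, without deadlock every finite run extends to an infinite one, and both conditions follow. ∎

### 2.2 Moves and Value Functions

Let $\emptyset\ne B\subseteq T$. A *move* from $q\in Q$ to $B$ is a control strategy with a stopping rule, such that every run from $q$ avoids deadlock until it stops, and stops in $B$ after finitely many steps, possibly none. For $p:B\to\mathbb R$ define

$$D_Bp(q)=\min_{\text{moves}}\ \max_{\text{runs}}\ \big(\text{number of steps}+p(\text{stopping state})\big),$$

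with value $\infty$ if there is no move. A move attaining the minimum is *optimal*. A function on a larger set is restricted to $B$ when $D_B$ is applied to it.

These values are computed by the usual iteration. Let $x_0=p$ on $B$ and $x_0=\infty$ elsewhere, and put $x_{k+1}(q)=\min\{x_0(q),1+z\}$. Here $z$ is the maximum of $x_k$ over the uncontrollable successors of $q$ if there are any, and otherwise its minimum over all successors, with $\min\emptyset=\infty$. The limit gives an optimal move along which the value drops at every step. Such a move repeats no state, so $|Q|$ iterations suffice.

Write
$$d(q,u)=D_{\{u\}}0(q),\qquad d_0=D_T0(q_0),\qquad \Delta=\max_{u,v\in T}d(u,v).$$
We use three properties.

- **(D1)** $D_Bp$ is nondecreasing in $p$ and does not increase when $B$ is enlarged. On $B$ we have $D_Bp\le p$.
- **(D2)** Moves can be concatenated. Hence $d$ satisfies the triangle inequality, and $D_Bp\le D_U(D_Bp)$ whenever $D_Bp$ is finite on $U$.
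- **(D3)** If an optimal move from $q$ stops at $u$ after $t$ steps, then $t\le d(q,u)$. Indeed, $t+p(u)\le D_Bp(q)\le d(q,u)+p(u)$.

For $U\subseteq T$, call $f:U\to\mathbb R$ a *value function on $U$* if $D_Uf=f$ on $U$. Constants are value functions. By (D1) and (D2), so is the restriction to $U$ of any $D_Bp$ that is finite there. By (D1), the pointwise maximum of finitely many value functions is a value function, and every value function satisfies

$$f(u)\le d(u,v)+f(v)\qquad(u,v\in U).\tag{1}$$

### 2.3 Motivating Example

**Example 1.** A vehicle starts at a depot and serves $M$ stations, which are the marker states. The stations are the vertices of a graph $\mathcal H$. From each station, one controllable step leads to the depot. From the depot the vehicle has two kinds of routes.

- Each station has a private route of $b\ge2$ controllable steps.
- Each edge $\{u,v\}$ of $\mathcal H$ has an express lane. One controllable step leads to a switch, and uncontrollable events lead from the switch to $u$ or to $v$.

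A switch can always divert the vehicle from a designated station, so $d(u,v)=b+1$ for $u\ne v$. Serving the stations in a fixed order therefore takes $M(b+1)$ steps per round in the worst case.

An adaptive supervisor can do much better. It uses express lanes as long as two unserved stations are adjacent, and private routes afterwards. A round then takes at most $3M+\alpha(b+1)$ steps, where $\alpha$ is the independence number of $\mathcal H$. Twice this number is a feasible common bound.

The distances $d(u,v)$ do not depend on $\mathcal H$, so a useful test must look beyond them. ⋄

## 3 Load and Problem Formulation

We first define the quantity that takes the place of an execution time.

**Definition 1.** For $I\subseteq T$ with $|I|\ge2$, the *changeover time* of $I$ is

$$\mu(I)=\sup_{p:I\to\mathbb R}\ \min_{u\in I}\ \big(D_{I\setminus\{u\}}\,p\,(u)-p(u)\big).$$

In words, consider the game in which the supervisor must repeatedly go from its current task to a different task of $I$. Then $\mu(I)$ is the Collatz–Wielandt expression [16] for the mean cost per move from the best starting task. Our proofs use only the formula.

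By (D1), $\mu(I)$ does not increase when $I$ is enlarged. Evaluating the formula for pairs, and taking $p=0$ for the lower bound, gives

$$\mu(\{u,v\})=\tfrac12\big(d(u,v)+d(v,u)\big),\qquad 1\le\mu(I)\le\Delta.\tag{2}$$

**Definition 2.** The *load* of $N$ is

$$\Lambda=\Lambda(N)=\max\Big\{\frac{d_0}{P_{\min}},\ \max_{I\subseteq T,\ |I|\ge2}\ \mu(I)\sum_{u\in I}\frac1{P_u}\Big\}.$$

**Example 2 (Continuing Example 1).** Let $I$ be an independent set of $\mathcal H$ with $|I|\ge2$. Every switch has an exit outside $I$, so a move between two stations of $I$ uses a private route in the worst case. Taking $p=0$ and using (2), we get $\mu(I)=b+1$.

If instead $\mathcal H$ is complete, then $\mu(I)=3$ whenever $|I|\ge3$. For the upper bound, start at a maximizer of $p$ and take the express lane to two other members of $I$. For a common value $P_u=P$, the load is then $\max\{3M,2(b+1)\}/P$. The numerator agrees, up to a constant factor, with the adaptive round length in Example 1. ⋄

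We can now state the approximate solvability problem with *stretch* $\sigma=\sigma(M)\ge1$.

**GAP$_\sigma$.** *Given $\mathbf G$ and bounds $N$ written in binary, answer yes if $N$ is feasible, and no if $(\lfloor\sigma N_u\rfloor)_{u\in T}$ is infeasible. Either answer is allowed otherwise.*

**Remark 1.** Suppose that $Q=T$ and every ordered pair of states, equal or not, is joined by a controllable transition. By Lemma 1, feasibility is pinwheel scheduling with periods $P_u$. Here $\mu\equiv1$ and $\Lambda=\sum_u1/P_u$. Pinwheel scheduling with binary periods is PSPACE-complete [6, Theorem 1.1], so GAP$_1$ is PSPACE-hard.

## 4 The Utilization Test and Its Proof

Our main result is the following. Let $C=10^4$; we have not optimized this constant.

**Theorem 1.** *Let $\mathbf G$ have $M\ge2$ single-state tasks, and let $N$ have load $\Lambda$.*

*(i) If $N$ is feasible, then $\Lambda\le1$.*

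*(ii) If $\Lambda<\infty$, then the bounds $N'_u=\lfloor C\ell^4\Lambda P_u\rfloor$ are feasible. In particular, $N$ is feasible if $\Lambda\le1/(2C\ell^4)$.*

The condition $\Lambda\le1$ is a finite system of linear inequalities in the frequencies $1/P_u$. So the theorem describes the enforceable frequency vectors by a polytope, up to a scaling by $O(\log^4M)$. We prove part (i) at once and part (ii) in the following subsections.

*Proof of Theorem 1(i).* Let $V$ be quantitatively nonblocking wrt. $N$. By Lemma 1, $d_0<P_{\min}$. Fix $I$ and $p$, and let $\rho$ be the minimum in Definition 1. We must show that $\rho\sum_{u\in I}1/P_u\le1$.

We build an infinite closed-loop run. Begin with any run that reaches $I$. Whenever the run is at some $u\in I$, the future decisions of $V$, stopped at the first visit to $I\setminus\{u\}$, form a move. Some run of this move therefore has cost at least $D_{I\setminus\{u\}}p(u)\ge p(u)+\rho$. Follow that run to its next visit to $I$, and repeat.

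Cut the resulting run at its visits to $I$. By construction, a piece from $u$ to $v\ne u$ has at least $\rho+p(u)-p(v)$ steps. Delete the initial segment and all pieces whose two ends coincide. Infinitely many pieces remain, since $|I|\ge2$. For no $u\in I$ does the deletion lengthen a stretch of states avoiding $u$. Hence any $P_u$ consecutive states of the shortened run still include $u$.

Let $\tau_n$ be the total length of its first $n$ pieces. Summing the lower bounds on the pieces, and counting visits to $I$, we obtain

$$\tau_n\ge n\rho-(\max p-\min p),\qquad n+1\ge\sum_{u\in I}\Big(\frac{\tau_n}{P_u}-1\Big).$$

Divide by $n$ and let $n\to\infty$. ∎

From now until the end of the proof of Theorem 1, assume $\Lambda<\infty$. By (2), $\Delta$ is finite.

For $L>0$, call a nonempty set $U\subseteq T$ *$L$-light* if $\mu(I)\,|I|\le L$ for every $I\subseteq U$ with $|I|\ge2$. Nonempty subsets of an $L$-light set are $L$-light, and (2) gives

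$$d(u,v)+d(v,u)\le L\qquad(u,v\in U).\tag{3}$$

We write $\langle f\rangle$ for the arithmetic mean of a function over its domain.

### 4.1 Envelopes of Value Functions

The key fact is that on a light set, the maximum of any number of value functions is close, on average, to the maximum of a few of them.

**Lemma 2.** *Let $U$ be $L$-light, and let $f^*$ be the pointwise maximum of a finite nonempty family of value functions on $U$. For every integer $s\ge1$, the family has at most $s$ members whose maximum $g$ satisfies $\langle f^*-g\rangle\le8L/s$.*

*Proof.* Let $m=|U|$. For each $u\in U$ choose a member $f_u$ with $f_u(u)=f^*(u)$. By (1) and (3),
$$f^*(v)\le d(v,u)+f_u(u)\le L+f_u(v).$$
So a single member achieves error at most $L$.

Suppose that the maximum $g$ of the members chosen so far has error $e=\langle f^*-g\rangle\in(0,L]$. We show that one more member lowers the error by at least $e^2/(8L)$. The error then becomes zero, or its reciprocal grows by at least $1/(8L)$, and the lemma follows by induction on $s$.

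Put $\rho=e/2$ and give $v\in U$ the weight $w(v)=\max\{f^*(v)-g(v)-\rho,0\}$. Then $w(U)\ge m\rho$. Form a directed graph on $U$, with loops, by
$$u\to v\iff f_u(v)\ge f^*(v)-\rho .$$
Let $W$ be the largest weight of an out-neighbourhood $\mathrm{out}(u)$. Adding the corresponding $f_u$ raises $g(v)$ by at least $w(v)$ on $\mathrm{out}(u)$, so it lowers the error by at least $W/m$.

To bound $W$ from below, we construct an independent set $I$. Start with $R=U$. As long as $w(R)>0$, the relation
$$\sum_{u\in R}w(u)\,w(\mathrm{in}(u)\cap R)=\sum_{u\in R}w(u)\,w(\mathrm{out}(u)\cap R)\le W\,w(R)$$
provides some $u\in R$ with $w(\mathrm{in}(u)\cap R)\le W$. Add $u$ to $I$ and delete $\mathrm{in}(u)\cup\mathrm{out}(u)$ from $R$. Each step deletes weight at most $2W$, so in the end
$$|I|\ge\frac{m\rho}{2W}.$$

No arc joins distinct members of $I$. Hence $p=f^*-\rho$ satisfies $p\ge f_u$ on $I\setminus\{u\}$ for every $u\in I$. If $|I|\ge2$, then (D1) gives
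$$D_{I\setminus\{u\}}p(u)\ge D_Uf_u(u)=f_u(u)=p(u)+\rho .$$
Thus $\mu(I)\ge\rho$, and $|I|\le L/\rho$ by lightness. This last inequality also holds if $|I|=1$, because $\rho\le L$. The two bounds on $|I|$ give $W/m\ge\rho^2/(2L)=e^2/(8L)$. ∎

### 4.2 Tours of Light Sets

We now show that a supervisor can quickly visit many different states of a light set. The difficulty is that uncontrollable events determine which states are used up in the first half of a plan, and so what remains for the second half. Lemma 2 allows us to replace all these possibilities by one small set of states.

**Proposition 1.** *Let $U$ be $L$-light, with $m=|U|\ge4$. From some $v\in U$, a supervisor can visit at least $m/(8\ell)$ distinct states of $U$ within $8(\ell-1)L$ steps, by a finite sequence of optimal moves.*

*Proof.* Let $r\ge1$ be the largest integer with $r2^r\le m/2$, and put
$$H=2^r,\qquad a=\frac{16rL}{H},\qquad \theta=\frac{aH}{2m}+\frac{4L}{H}.$$

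For $X\subseteq U$ and a value function $f$ on $U$, define functions on $U$ by $F_0(X,f)=f$ and

$$F_{h+1}(X,f)=D_U\varphi,\qquad\text{where }\ \varphi(u)=a\,\mathbf 1_X(u)+F_h(X\cup\{u\},f)(u).\tag{4}$$

Thus $F_h(X,f)$ is the cost of making $h$ moves to $U$ and then paying $f$. Each step costs $1$. A move that stops in $X$, or at an earlier stopping state, incurs a penalty $a$. Every $F_h(X,f)$ is a value function, and is nondecreasing in $X$ and in $f$.

*Splitting the horizon.* For all $j,h\ge0$ and every value function $g$,

$$g\ge F_h(X\cup Y,f)\ \text{ for all } Y\subseteq U \text{ with } |Y|\le j\quad\Longrightarrow\quad F_{j+h}(X,f)\le F_j(X,g).\tag{5}$$

This is clear for $j=0$. If the hypothesis holds for $j+1$ and $X$, then it holds for $j$ and every $X\cup\{u\}$. So (5) follows from (4) by induction on $j$.

*The average cost.* We claim that for $0\le k\le r$ and $h=2^k$, and for all $X$ and all value functions $f$,

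$$\langle F_h(X,f)\rangle\le\langle f\rangle+h\Big(\frac{a|X|}{m}+k\theta\Big).\tag{6}$$

For $k=0$, stopping at once gives $F_1(X,f)\le a\mathbf 1_X+f$, which yields (6).

Assume (6) for some $k<r$, and let
$$g=\max_{Y\subseteq U,\ |Y|\le h}F_h(X\cup Y,f).$$
This is a value function. Apply Lemma 2 to the family defining $g$, with $s=H/h$. Let $Z$ be the union of the selected sets $Y$, so that $|Z|\le H$. By monotonicity, $F_h(X\cup Z,f)$ dominates all the selected functions. Therefore, using the induction hypothesis,

$$\langle g\rangle\le\langle F_h(X\cup Z,f)\rangle+\frac{8Lh}{H}\le\langle f\rangle+h\Big(\frac{a|X|}{m}+(k+2)\theta\Big).$$

By (5), $F_{2h}(X,f)\le F_h(X,g)$. Applying the induction hypothesis again, now with terminal cost $g$, we get

$$\langle F_{2h}(X,f)\rangle\le\langle g\rangle+h\Big(\frac{a|X|}{m}+k\theta\Big)\le\langle f\rangle+2h\Big(\frac{a|X|}{m}+(k+1)\theta\Big).$$

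This proves (6).

*The strategy.* Take $k=r$, $X=\emptyset$ and $f=0$. Since $rH\le m/2$, some $v\in U$ satisfies
$$F_H(\emptyset,0)(v)\le Hr\theta=aH\cdot\frac{rH}{2m}+4rL\le8rL .$$
From $v$, play the $H$ optimal moves prescribed by (4). On every run, the steps and penalties total at most $8rL$. Hence there are at most $8rL$ steps and at most $8rL/a=H/2$ penalties, so at least $H/2$ distinct states are visited.

Finally, $2H\le m$ gives $r+1\le\ell$. Maximality of $r$ gives $2(r+1)H>m/2$, and so $H/2\ge m/(8\ell)$. ∎

A *tour* of $U$ is a strategy that can start at any state of $T$, consists of finitely many optimal moves, and visits every state of $U$.

**Algorithm 1** (tour of an $L$-light set $U$).

- **Step 1.** Set $R=U$.
- **Step 2.** If $R=\emptyset$, stop. If $|R|\le3$, move to a state of $R$. Otherwise apply Proposition 1 to $R$: move to its state $v$ and play its strategy.
- **Step 3.** Delete the visited states from $R$ and return to Step 2.

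**Proposition 2.** *If $U$ is $L$-light and $L\ge\Delta$, then Algorithm 1 is a tour of $U$ with at most $64\ell^3L$ steps.*

*Proof.* Step 2 takes at most $\Delta+8(\ell-1)L\le8\ell L$ steps and visits at least a fraction $1/(8\ell)$ of $R$. Hence $R$ is empty after at most $8\ell\ln M+1\le8\ell^2$ iterations. ∎

### 4.3 Interleaving the Tours

It remains to handle unequal bounds. Let $J=\lceil\ell\rceil$ and partition $T$ into the classes
$$U_j=\{u:\ 2^jP_{\min}\le P_u<2^{j+1}P_{\min}\}\quad(0\le j<J),\qquad U_J=\{u:\ P_u\ge2^JP_{\min}\}.$$
Each nonempty class is toured repeatedly, and the classes share the plant as follows.

**Algorithm 2** (supervisor).

- **Step 1.** Move from $q_0$ to $T$ in at most $d_0$ steps.
- **Step 2.** Repeat *rounds* forever. In a round, each nonempty class $U_j$, in order, takes one *turn*:
  - **Step 2.1.** If a tour of $U_j$ is suspended, move optimally to the state where it was suspended. Otherwise start a new tour of $U_j$.
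  - **Step 2.2.** Play whole moves of this tour until it is complete, or until they have used at least $\Delta$ steps in this turn. Suspend the tour if it is not complete.

**Proposition 3.** *Put $L_j=2^{j+2}\Lambda P_{\min}$. Then $L_j\ge\Delta$, and every nonempty $U_j$ is $L_j$-light. If $\beta\ge1$ and the tours used for $U_j$ have at most $\beta L_j$ steps for each $j$, then Algorithm 2 is quantitatively nonblocking wrt. the bounds $\lfloor144\,\beta\ell\Lambda P_u\rfloor$.*

*Proof.* Choose $z\in T$ with $P_z=P_{\min}$. For $u\ne z$, Definition 2 and (2) give $d(u,z)+d(z,u)\le2\Lambda P_{\min}$. Hence $\Delta\le4\Lambda P_{\min}\le L_j$.

Let $I\subseteq U_j$ with $|I|\ge2$. If $j<J$, then
$$\mu(I)|I|\le2^{j+1}P_{\min}\,\mu(I)\sum_{u\in I}\frac1{P_u}\le L_j .$$
If $j=J$, then $\mu(I)|I|\le\Delta M\le L_J$. This proves lightness.

Moves do not deadlock. Moreover, two consecutive rounds cannot pass without an event. Otherwise all suspended tours would finish in the first round, and the second would visit all $M\ge2$ tasks without a step. So Algorithm 2 defines a supervisory control without deadlock.

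By (D3), each move in Step 2 has at most $\Delta$ steps. A turn therefore has at most $3\Delta$ steps, and a round at most $3\Delta(J+1)\le9\ell\Delta$. Every turn of a tour except the last advances that tour by at least $\Delta$ steps. So a tour of $U_j$ occupies at most $\beta L_j/\Delta+1\le2\beta L_j/\Delta$ turns.

Consequently, successive tours of $U_j$ start at most $18\beta\ell L_j$ steps apart, and successive visits to $u\in U_j$ are at most $36\beta\ell L_j$ steps apart. The first visit also occurs within $36\beta\ell L_j$ steps, because $d_0\le\Lambda P_{\min}\le L_j$. Since $L_j\le4\Lambda P_u$, Lemma 1 gives the result. ∎

*Proof of Theorem 1(ii).* By Proposition 2, we may take $\beta=64\ell^3$ in Proposition 3, and $144\cdot64\le C$. If $\Lambda\le1/(2C\ell^4)$, then $N'_u\le P_u/2\le N_u$, so $N$ is feasible. ∎

**Remark 2.** The factor $\ell^4$ cannot be replaced by $o(\log M)$. Take $M$ controllable cycles that share only an unmarked initial state. Let cycle $i$ have length $\lambda_i=\lceil2M/i\rceil$, and let task $u_i$ be its first state after the initial one. Then $d(u_i,u_j)=\lambda_i$ for $i\ne j$.

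The two largest indices occurring in a set $I$ are at least $|I|-1$, so $\mu(I)\le\lambda_{|I|-1}\le6M/|I|$. For a common value $P_u=P$, the load is thus at most $6M/P$. On the other hand, a stretch of a run containing all tasks has at least $\sum_{i\ge2}\lambda_i\ge2M(\ln M-1)$ steps. For large $M$, the choice $P=\lfloor M\ln M\rfloor$ is therefore infeasible and has load $O(1/\log M)$.

**Remark 3.** No convex test of comparable accuracy exists when tasks are arbitrary sets of marker states. Let the supervisor choose initially among $M$ disjoint cycles of length $M^2$. On cycle $i$, assign $M-1$ pairwise nonadjacent states to the tasks other than $i$, one each. Assign all other states, including the entry state, to task $i$.

Choosing cycle $i$ meets the bounds $N_i=1$ and $N_j=M^2$ for $j\ne i$. The average of these $M$ frequency vectors has every coordinate at least $1/(2M)$. Yet every feasible frequency vector has a coordinate at most $1/M^2$. A convex test must therefore lose a factor of at least $M/2$.

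## 5 Complexity and Polynomial-Time Supervision

### 5.1 Complexity of Approximate Solvability

By Remark 1, infeasibility has no short certificates in general unless PSPACE = coNP. The utilization test shows that this changes at polylogarithmic stretch.

**Theorem 2.** *For plants with single-state tasks, the promise problem GAP$_\sigma$ is in coNP if $\sigma(M)\ge4C\log_2^4M$. It is coNP-hard if $\sigma(M)=O(M^{1-\varepsilon})$ for some fixed $\varepsilon\in(0,1)$, even when all bounds are equal and polynomial in $M$. In particular, it is coNP-complete when both conditions on $\sigma$ hold.*

*Proof.* If $\Lambda\le2$, Theorem 1(ii) gives feasible bounds $N'_u\le4C\ell^4N_u$. So every no-instance has $\Lambda>2$, while every yes-instance has $\Lambda\le1$. For membership, it suffices to certify $\Lambda>1$ whenever $\Lambda>2$.

The cases $\Delta=\infty$ and $d_0>P_{\min}$ are recognized in polynomial time. Otherwise there are $I$ and $p$ such that the minimum $\rho$ in Definition 1 satisfies $\rho\sum_{u\in I}1/P_u>2$. We may assume $\rho\ge1$, since $p=0$ gives a minimum of at least $1$.

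Shift $p$ so that $\min p=0$. The inequalities $p(u)+\rho\le d(u,v)+p(v)$ for $u\ne v$ in $I$ show that $p\le\Delta\le|Q|$. Step counts are integers, so $D_B\lfloor p\rfloor=\lfloor D_Bp\rfloor$. Replacing $p$ by $\lfloor p\rfloor$ therefore leaves a minimum of at least $\lfloor\rho\rfloor\ge\rho/2$. The pair $(I,\lfloor p\rfloor)$ certifies $\Lambda>1$, and it is checked by $|I|$ runs of the iteration in Section 2.2.

For hardness we use Zuckerman's theorem [17]: for every $\eta>0$, it is NP-hard to distinguish $M$-vertex graphs with independence number $\alpha\ge M^{1-\eta}$ from those with $\alpha\le M^\eta$. Take $\eta=\varepsilon/3$. Build the plant of Example 1 with $b=M$, and let every bound equal $\lceil10M^{1+\eta}\rceil$.

If $\alpha\le M^\eta$, these bounds are feasible by Example 1, because $2(3M+\alpha(M+1))\le10M\alpha$. If $\alpha\ge M^{1-\eta}$, then Example 2 and Theorem 1(i) show that any feasible common bound is at least $M^{2-\eta}-1$. The stretched bound is $O(M^{2+\eta-\varepsilon})=O(M^{2-2\eta})$, so it is infeasible for large $M$. ∎

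### 5.2 A Polynomial-Time Supervisor

The functions in (4) are indexed by sets of tasks, so tabulating them takes time exponential in $M$. We now replace them by polynomially many functions, at the price of a larger stretch.

**Theorem 3.** *Let $\mathbf G$ have $M\ge2$ single-state tasks, and let $N$ have finite load $\Lambda$. There is a deterministic supervisor, given only $\mathbf G$ and $N$, that uses polynomial time per event and polynomially many bits of memory, and is quantitatively nonblocking wrt. the bounds $\lfloor C\sqrt M\,\ell^2\Lambda P_u\rfloor$. If $N$ is feasible, these bounds are $O(\sqrt M\log^2M)\,N_u$.*

This is consistent with Theorem 2, because the supervisor never estimates $\Lambda$.

The construction reserves, for each task, many disjoint sets of possible next tasks. Let $R\subseteq T$ with $m=|R|\ge4$. By Bertrand's postulate there is a prime $\pi$ with $\sqrt m/2\le\pi\le\sqrt m$. Identify a subset $U\subseteq R$ of size $\pi^2$ with the affine plane over $\mathbb F_\pi$. This plane has $\pi(\pi+1)$ lines of $\pi$ points each. Every point lies on $\pi+1$ lines, and two lines share at most one point.

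Put $h=\lceil\pi/2\rceil$. For a value function $f$ on $U$ and $u\in U$, let $Sf(u)$ be the $h$-th smallest of the numbers $D_{A\setminus\{u\}}f(u)$, where $A$ ranges over the lines through $u$.

**Algorithm 3** (visiting $h$ distinct states of $R$).

- **Step 1.** Compute $f_0=0$ and $f_k=D_U(Sf_{k-1})$ on $U$, for $1\le k\le h$. Move to a state of $U$ that minimizes $f_h$, and set $X=\emptyset$.
- **Step 2.** For $k=h,h-1,\dots,1$:
  - **Step 2.1.** Play an optimal move for $D_U(Sf_{k-1})$. Let $u$ be its stopping state.
  - **Step 2.2.** Among the $h$ lines $A$ through $u$ with smallest $D_{A\setminus\{u\}}f_{k-1}(u)$, choose one such that $A\setminus\{u\}$ is disjoint from $X$.
  - **Step 2.3.** Play an optimal move for $D_{A\setminus\{u\}}f_{k-1}$, and add its stopping state to $X$.

*Proof of Theorem 3.* Step 2.2 is always possible, since $|X|<h$ and each state of $X$ excludes at most one line through $u$. So Algorithm 3 visits $h\ge\sqrt m/4$ distinct states of $R$.

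Suppose that $R$ is $L$-light, with $L\ge\Delta$. Let $f$ be a value function on $U$. For a line $A$ and $u\in A$, put
$$y_A(u)=D_{A\setminus\{u\}}f(u)-f(u).$$
By (D1), (1) and (3), we have $0\le y_A(u)\le L$.

For $j\ge2$, let $I$ consist of $j$ points of $A$ with the largest values of $y_A$. By (D1), $D_{I\setminus\{u\}}f(u)-f(u)\ge y_A(u)$ for $u\in I$. Hence the $j$-th largest value is at most $\mu(I)\le L/j$, and
$$\sum_{u\in A}y_A(u)\le L(1+\ln\pi)\le L\ell .$$
The last inequality uses $\pi\le\sqrt M$ and $M\ge4$.

At least $(\pi+1)/2$ of the lines through $u$ have $y_A(u)\ge Sf(u)-f(u)$. Summing over all points and lines gives
$$\langle Sf-f\rangle\le\frac{2}{\pi+1}\cdot\frac{\pi(\pi+1)L\ell}{\pi^2}=\frac{2L\ell}{\pi}.$$
Each $f_k$ is a value function, and $f_k\le Sf_{k-1}$. As $h\le\pi$, it follows that $\min f_h\le\langle f_h\rangle\le2L\ell$.

If iteration $k$ of Step 2 leads from $x$ to $x'$ in $t$ steps, then $t+f_{k-1}(x')\le f_k(x)$. Summing over $k$ shows that Algorithm 3 takes at most $\Delta+2L\ell\le3L\ell$ steps.

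Now use Algorithm 3 in Step 2 of Algorithm 1 whenever $|R|\ge4$. Every iteration removes at least $\sqrt{|R|}/4$ states, and so lowers $\sqrt{|R|}$ by at least $1/8$. There are thus at most $8\sqrt M$ iterations, and the tour has at most $24\sqrt M\,\ell L$ steps. The tour itself does not depend on $L$. Proposition 3, with $\beta=24\sqrt M\,\ell$, gives the stated bounds. If $N$ is feasible, then $\Lambda\le1$ by Theorem 1(i).

Finally, Algorithm 2 needs only $\Delta$ and the classes $U_j$, which are computable in polynomial time. Each tour requires polynomially many evaluations of operators $D_B$ on integer functions of polynomial magnitude. At most $J+1$ tours are stored at a time, and fewer than two complete rounds pass between consecutive events. The time and memory bounds follow. ∎

## 6 Conclusion and Future Work

For plants whose tasks are single marker states, we have characterized the enforceable bounds of quantitatively nonblocking control by a utilization test, accurate to a factor $O(\log^4M)$. We have also shown that approximate solvability is coNP-complete over a wide range of stretch factors, and constructed a polynomial-time supervisor with stretch $O(\sqrt M\log^2M)$.

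Two questions remain open. The worst-case loss of the test lies between the orders $\log M$ and $\log^4M$, and we do not know its true order. We also do not know whether polylogarithmic stretch can be attained with polynomial time per event.
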